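# On the Joint Distribution of Distributed Optimization Strategies over Networks of Any Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen and Sayed showed that, on a fixed network, the steady-state errors of diffusion and consensus strategies approach a common Gaussian vector as the step-size $\mu$ vanishes. We determine the exact order of the error in this approximation, with constants that do not depend on the number of agents $N$. The order is governed by the largest disagreement in a linear noisy consensus recursion. We also show that adding an independent copy of this disagreement to the Gaussian vector gives a better approximation to the joint law of all agents. Its error is $O(\sqrt{\mu/N})$ plus an explicit network term, and it can vanish at step-sizes where the Gaussian approximation fails. The results cover directed networks, heterogeneous nonlinear updates, and state-dependent noise with four moments.**

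***Index Terms*—Diffusion strategy, consensus strategy, Berry–Esseen bound, steady-state distribution, large networks**

## I. Introduction

Consensus and diffusion strategies allow a group of agents to solve a common optimization problem by exchanging information with their neighbors [2], [3]. With a constant step-size $\mu$, the iterates $w_{k,i}$ keep fluctuating around the solution $w^o$. Chen and Sayed [1, Theorem 1] described these fluctuations through the cumulative distribution function (CDF) of the network error $\tilde w_i=\mathrm{col}\{w^o-w_{k,i}\}$:

$$\lim_{\mu\to0}\limsup_{i\to\infty}\big|F_{\tilde w_i/\sqrt\mu}(\nu)-F_{\mathbb 1\otimes g}(\nu)\big|=0. \tag{1}$$

Here $g$ is the Gaussian vector that describes the centralized algorithm.

Statement (1) has no rate, and it holds the network fixed. Suppose we need the probability that some agent in a large network leaves a tolerance interval. Then we must know how accurate (1) is, and what to use when it is inaccurate. In this work we bound the error in (1) from above and below by the same quantity, and we derive a corrected joint law with a wider range of validity.

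For diminishing step-sizes, a distributed central limit theorem appears in [4], and Berry–Esseen bounds appear in [5]. For a stand-alone agent with constant step-size, [6] proves a Wasserstein rate $O(\sqrt\mu\log(1/\mu))$, and [7], [8] obtain the optimal rate $O(\sqrt\mu)$. Over networks, [9] expands the stationary bias and covariance, while [10], [11] show that convergence depends on more than the spectral gap. Reference [12] expresses the mean-square disagreement of noisy consensus through hitting times.

The closest work is that of Li, Lei, and Wu [13], who study one agent in a symmetric network with a common objective. For scalar quadratic costs, they give a Berry–Esseen bound. On growing tori of dimension at least three, they identify the limit as a Gaussian variable plus an independent local term. They also transfer their linear analysis to one scalar projection of a nonlinear recursion, assuming bounded noise and samplewise contraction. The idea of a Gaussian-plus-local limit is therefore theirs. We prove a quantitative approximation of this kind *jointly for all agents*, on general networks with heterogeneous updates. We are not aware of an earlier bound of this type, or of matching bounds on the error in (1).

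Our proofs use the usual centroid decomposition [3] and the randomized concentration method of Chen and Shao [14], which was applied to stochastic gradients in [15]. We also use resampling of independent coordinates, in the manner of Efron–Stein arguments and of [16].

## II. Distributed Stochastic Optimization

Following [1], each of $N$ agents updates a vector $w_{k,i}\in\mathbb R^M$ according to

$$\begin{aligned}\phi_{k,i-1}&=\textstyle\sum_l a_{1,lk}w_{l,i-1},\\ \psi_{k,i}&=\textstyle\sum_l a_{0,lk}\phi_{l,i-1}-\mu\,\hat s_{k,i}(\phi_{k,i-1}),\\ w_{k,i}&=\textstyle\sum_l a_{2,lk}\psi_{l,i}.\end{aligned}$$

The initial condition is deterministic, and $A_j=[a_{j,lk}]$ is left-stochastic for $j=0,1,2$. This form includes consensus and both diffusion strategies. Unequal step-sizes $\beta_k\mu$ are covered by absorbing $\beta_k$ into $\hat s_{k,i}$. We write $\hat s_{k,i}=s_k+v_{k,i}$, where $s_k$ is the mean update and $v_{k,i}$ is zero-mean noise.

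Symbols without an agent index denote stacked vectors, on which $N\times N$ matrices act blockwise. Put $P_j=A_j^T$ and $P=P_2P_0P_1$. Then

$$w_i=Pw_{i-1}-\mu P_2\,\hat s_i(P_1w_{i-1}). \tag{2}$$

Let $\theta$ be the probability vector with $\theta^TP=\theta^T$, and let $\pi^T=\theta^TP_2$. The point $w^o$ is the zero of $\sum_k\pi_ks_k$. In (1), $g\sim\mathcal N(0,\Pi_0)$, where

$$H_c\Pi_0+\Pi_0H_c^T=R_c,\qquad H_c=\sum_k\pi_k\nabla s_k(w^o),\qquad R_c=\mathrm{Cov}\Big(\sum_k\pi_kv_{k,i}(w^o)\Big).$$

The topology enters through the matrices $Q_n=P^nP_2$ and $Z_n=Q_n-\mathbb 1\pi^T$. Define

$$\gamma_{k,n}^2=\sum_l\frac{Z_n(k,l)^2}{\pi_l},\qquad \gamma_n=\max_k\gamma_{k,n},\qquad \tau=1+\sum_{n\ge0}\gamma_n,\qquad \kappa=\max_k\sum_{n\ge0}\gamma_{k,n}^2 .$$

The disagreements caused by heterogeneity and by noise are described by

$$b=\sum_{n\ge0}Z_n\,s(\mathbb 1\otimes w^o),\qquad \eta=\sum_{n\ge0}Z_n\,v_{n+1}(\mathbb 1\otimes w^o).$$

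None of these quantities depends on $\mu$. The vector $\eta$ has the steady-state law of the linear recursion $\eta_i=P\eta_{i-1}+Z_0v_i(\mathbb 1\otimes w^o)$, started at zero.

Finally, let $w^\star$ be the fixed point of (2) without noise, which is constructed in Lemma 2. Put $\phi^\star=P_1w^\star$ and $\eta^\star=\sum_{n\ge0}Z_nv_{n+1}(\phi^\star)$.

## III. Modeling Assumptions

We write $|\cdot|$ for the Euclidean or operator norm, $|x|_\infty=\max_k|x_k|$ for a stacked vector, and $\|\cdot\|_p$ for the $L^p$ norm.

*Assumption 1 (Network):* The matrix $P$ is primitive, and $\chi^{-1}\le N\pi_k\le\chi$ for all $k$. ■

*Assumption 2 (Mean updates):* Each $s_k$ is $\lambda_U$-Lipschitz and has a $\lambda_H$-Lipschitz Jacobian. The aggregate $\sum_k\pi_ks_k$ is $\lambda_L$-strongly monotone, with $\lambda_L>0$. ■

*Assumption 3 (Gradient noise):* The agents are partitioned into clusters of size at most $K$. The jointly measurable noise functions of one cluster at one time form a *sample*. All samples are independent, and their laws do not depend on time. For all $x,y\in\mathbb R^M$,

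$$\|\hat s_{k,i}(w^o)\|_4\le\sigma_v,\qquad \|v_{k,i}(x)-v_{k,i}(y)\|_4\le\lambda_v|x-y|. \qquad ■$$

*Assumption 4 (Nondegeneracy):* For some $\lambda_R>0$, we have $NR_c\succeq\lambda_RI$ and $\mathbb E|\sum_ka_kv_{k,i}(w^o)|^2\ge\lambda_R\sum_ka_k^2$ for all real $a_k$. ■

Assumption 2 is the same as in [1], so individual costs need not be convex. Doubly stochastic weights give $\chi=1$ on every graph. On a fixed network, the choice $K=N$ permits arbitrary dependence across agents. Our noise conditions are stronger than those of [1], which allows degenerate martingale noise with two moments. We do not obtain rates in that generality.

Throughout, $c,C,c_0,\mu_0$ are positive constants that depend only on $M,K,\chi,\lambda_L,\lambda_U,\lambda_H,\sigma_v,\lambda_v,\lambda_R$. They have no other dependence on the network, and $c,C$ may change from line to line. The notation $x\asymp y$ means $cy\le x\le Cy$.

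## IV. Summary of Main Results

For random vectors $X$ and $Y$, let

$$\mathrm{dist}(X,Y)=\sup_{\mathcal R}|\Pr\{X\in\mathcal R\}-\Pr\{Y\in\mathcal R\}|,$$

where $\mathcal R$ ranges over all rectangles, that is, products of intervals. This distance dominates the CDF difference in (1). The error of the Gaussian approximation is

$$\mathcal E=\limsup_{i\to\infty}\mathrm{dist}(\tilde w_i/\sqrt\mu,\ \mathbb 1\otimes g).$$

Theorem 1 below shows that, in steady state,

$$w_i\ \approx\ w^\star-\sqrt\mu\,\mathbb 1\otimes g-\mu\,\eta^\star,\qquad g\text{ independent of }\eta^\star. \tag{3}$$

The distance between the two sides is at most $C\epsilon$, where

$$\epsilon=\sigma+\mu\tau\sqrt{1+\mu\kappa},\qquad \sigma=\sqrt{\mu/N}.$$

The rectangles have dimension $NM$, but $C$ does not grow with $N$.

Theorem 2 gives the order of the error in (1). Whenever $\mu\le\mu_0$ and $\kappa\ge1$,

$$\mathcal E\asymp\Lambda,\qquad \Lambda=\mathbb E\min\Big\{1,\ \sqrt{\mu N}\,\big(|b|_\infty+|\eta|_\infty\big)\Big\}. \tag{4}$$

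Both bounds hold for *every* problem satisfying the assumptions, with no relation imposed between $\mu$ and $N$. The condition $\kappa\ge1$ holds if $A_2=I$ and $N\ge2$, or if some neighborhood has $\pi$-mass at most $1/2$.

On a fixed network with $\kappa>0$, Theorem 2 shows that $\mathcal E$ has exact order $\sqrt\mu$. By inclusion–exclusion, so does the largest CDF difference in (1). The excluded case $\kappa=0$ is the centralized algorithm.

For Gaussian noise, $b=0$, and reversible weights with eigenvalues at least $1/4$, formula (4) becomes $\mathcal E\asymp\min\{1,\sqrt{\mu t_{\rm cov}}\}$. Here $t_{\rm cov}$ is the cover time of the random walk $P$ (Corollary 2). The table compares the two approximations in this setting, with uniform edge weights and $N\to\infty$.

| Network | $\mathcal E\to0$ if and only if | The error of (3) vanishes if |
|---|---|---|
| Ring | $\mu\ll N^{-2}$ | $\mu\ll N^{-2}$ |
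| 2-D torus | $\mu\ll 1/(N\log^2N)$ | $\mu\ll 1/(N\log^{1/3}N)$ |
| 3-D torus | $\mu\ll 1/(N\log N)$ | $\mu\ll N^{-7/9}$ |
| Regular expander | $\mu\ll 1/(N\log N)$ | $\mu\ll N^{-2/3}$ |

The entries use the standard orders of hitting and cover times [19]. They also use $\gamma_n^2\le CNe^{-cn}$ on expanders and $\gamma_n^2\le CN(n+1)^{-d/2}e^{-cn/N^{2/d}}$ on $d$-dimensional tori. These give $\tau\le C\sqrt N$ and, for $d\le3$, $\tau\le CN^{2/d}$, respectively.

For general noise, the graph and the noise covariance do not determine $\mathcal E$. For example, take $M=1$, $A_1=\mathbb 1\mathbb 1^T/N$, $A_0=A_2=I$, $b=0$, and i.i.d. noise. Then $\eta_k=v_k-N^{-1}\sum_lv_l$, and (4) gives $\mathcal E\asymp\min\{1,a_N\sqrt{\mu N}\}$. The factor $a_N$ is $1$ for bounded noise, $\sqrt{\log N}$ for Gaussian noise, and $N^{1/q}$ for Pareto tails of index $q>4$.

## V. Arguments and Analysis

The argument has three steps:

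- We expand the error into a linear term, a correction that is insensitive to resampling, and a much smaller remainder.
- We show that the centroid and the disagreement of the linear term are nearly independent. This yields (3).
- We bound the disagreement from below without assuming stability. Together with (3), this yields (4).

Let $\kappa_j=\max_k\sum_{n<j}\gamma_{k,n}^2$.

*Lemma 1 (Network estimates):* We have $\theta^TZ_n=0$, $Z_{n+j+1}=Z_nP_0P_1Z_j$, and

$$\sum_lZ_n(k,l)^2\asymp\frac{\gamma_{k,n}^2}{N},\qquad \sum_l|Z_n(k,l)|\,|x_l|\le\gamma_{k,n}\Big(\sum_l\pi_l|x_l|^2\Big)^{1/2}. \tag{5}$$

Each $\gamma_{k,n}$ is nonincreasing in $n$. Moreover, $\sqrt\kappa\le\tau\le2+8\kappa$ and $\kappa_j\ge\frac14\min\{j,\kappa\}$.

*Proof:* The identities follow from $Z_n\mathbb 1=0$, $\pi^TP_0P_1=\theta^T$, and $\theta^TQ_n=\pi^T$. Assumption 1 and Cauchy–Schwarz give (5). Next, $Z_{n+1}=Z_nP_0P_1P_2$, and the stochastic matrix $P_0P_1P_2$ preserves $\pi$. Jensen's inequality therefore gives monotonicity. Hence $\gamma_n^2\le\kappa_{n+1}/(n+1)$.

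The product identity and (5) give $\gamma_{k,n+j}\le\gamma_{k,n}\gamma_{j-1}$. If $\kappa_j\le j/4$, then $\gamma_{j-1}\le1/2$, so $\kappa\le4\kappa_j/3$. If $\kappa>0$, the choice $j=\lceil4\kappa\rceil$ gives

$$\sum_n\gamma_n\le2\sum_{n<j}\sqrt{\kappa/(n+1)}\le4\sqrt{\kappa j}\le1+8\kappa.$$

The bound $\sqrt\kappa\le\tau$ is immediate. ∎

*Lemma 2 (Fixed point):* If $\mu\tau\le c_0$, then $w^\star$ exists, is unique, and satisfies

$$|w^\star-\mathbb 1\otimes w^o|_\infty\asymp\mu|b|_\infty\le C\mu\tau .$$

*Proof:* Write $w=\mathbb 1\otimes z+d$ with $\theta^Td=0$. Since $(I-P)\sum_nZ_n=Z_0$, the fixed-point equation is equivalent to

$$\sum_l\pi_ls_l\big(z+(P_1d)_l\big)=0,\qquad d=-\mu\sum_nZ_n\,s(P_1w). \tag{6}$$

The first equation implies $|z-w^o|\le\lambda_U|d|_\infty/\lambda_L$. The second then gives $|d+\mu b|_\infty\le C\mu\tau|d|_\infty\le|d|_\infty/2$. Since $|b|_\infty\le\tau\sigma_v$, this proves the estimate. It also places every solution in the ball $|d|_\infty\le2\mu|b|_\infty$.

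On this ball, the Lipschitz Jacobians make the first map in (6) $\lambda_L/2$-strongly monotone in $z$. Its unique zero $z(d)$ is $C$-Lipschitz in $d$, with $z(0)=w^o$. The second map in (6) is then a $1/2$-contraction that sends $0$ to $-\mu b$. It preserves the ball and has a unique fixed point there. ∎

For symmetric networks, a first-order expansion of $w^\star$ is given in [9]. We assume $\mu\tau\le c_0$, with $c_0$ small, until the end of the proof of Theorem 1.

Put $H_l=\nabla s_l(\phi_l^\star)$, $H=\sum_l\pi_lH_l$, $B=I-\mu H$, and $y_i=v_i(\phi^\star)$. Lemma 2 gives $|H-H_c|\le C\mu\tau$, $|B|\le1-c\mu$, and $\|y_{l,i}\|_4\le C$. Define

$$\begin{aligned}q_l(x)&=s_l(\phi_l^\star-x)-s_l(\phi_l^\star)+H_lx,\\ r_{l,i}(x)&=v_{l,i}(\phi_l^\star-x)-y_{l,i},\\ h_{l,i}(x)&=-H_lx+q_l(x)+r_{l,i}(x).\end{aligned}$$

All three functions vanish at zero. For arguments determined before time $i$, the maps $h_{l,i}$ and $r_{l,i}$ are $C$-Lipschitz in $L^2$ and in $L^4$. Also,

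$$|q_l(x)-q_l(x')|\le\lambda_H(|x|+|x'|)\,|x-x'|. \tag{7}$$

Introduce the linear filters

$$(\mathcal Cf)_i=\mu\sum_{n=0}^{i-1}B^n\pi^Tf_{i-n},\qquad(\mathcal Df)_i=\mu\sum_{n=0}^{i-1}Z_nf_{i-n},\qquad(\mathcal Jf)_{l,i}=H_l(P_1f_{i-1})_l .$$

Let $e_i=w^\star-w_i$. Its centroid is $z_i=\theta^Te_i$, and its disagreement is $d_i=e_i-\mathbb 1\otimes z_i$. Put $x_i=\mathbb 1\otimes z_{i-1}+P_1d_{i-1}$. Recursion (2) reads $e_i=Pe_{i-1}+\mu P_2(y_i+h_i(x_i))$. Up to deterministic terms that vanish as $i\to\infty$, it follows that

$$z=\mathcal C\big(y-\mathcal Jd+q(x)+r(x)\big),\qquad d=\mathcal D\big(y+h(x)\big). \tag{8}$$

We next record a standard moment bound. If $\mathbb E[Y\mid X]=0$, expanding the fourth power gives

$$\mathbb E|X+Y|^4\le\mathbb E|X|^4+8\,\mathbb E|X|^2|Y|^2+3\,\mathbb E|Y|^4\le\big(\|X\|_4^2+4\|Y\|_4^2\big)^2. \tag{9}$$

Call $f$ an *innovation array* if $f_{l,i}$ is centered given the past and depends only on the past and on the time-$i$ sample of the cluster of $l$. Add the samples one at a time, using (9) or orthogonality. For deterministic scalar or matrix coefficients, this gives

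$$\Big\|\sum_{l,i}a_{l,i}f_{l,i}\Big\|_p^2\le4K\sum_{l,i}|a_{l,i}|^2\|f_{l,i}\|_p^2,\qquad p=2,4. \tag{10}$$

Index the samples by $\alpha$. Let $X^\alpha$ denote $X$ recomputed after sample $\alpha$ is replaced by an independent copy, and define the norm

$$\|X\|_*^2=\mathbb E|X|^2+\sum_\alpha\mathbb E|X-X^\alpha|^2 .$$

A sum of centered $\mathbb R^M$-valued functions of single samples satisfies $\|X\|_*^2=3\|X\|_2^2$. For $p\in\{1,2,4,*\}$, put

$$[f]_p=\limsup_i\max_l\|f_{l,i}\|_p,\qquad\langle f\rangle_p=\limsup_i\|f_i\|_p .$$

In the second expression, stacked vectors are measured by $|\cdot|_\infty$, so $[f]_p\le\langle f\rangle_p$. The triangle inequality and (5) give

$$\langle\mathcal Cf\rangle_p\le C[f]_p\quad(p=1,2,4,*),\qquad\langle\mathcal Df\rangle_p\le\mu\tau[f]_p\quad(p=2,4,*). \tag{11}$$

For innovation arrays, (10) gives

$$\langle\mathcal Cf\rangle_p\le C\sigma[f]_p,\qquad[\mathcal Df]_p\le C\sigma\sqrt{\mu\kappa}\,[f]_p\qquad(p=2,4,*). \tag{12}$$

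To obtain the cases $p=*$, apply the square of (5), or (10), to $f$ and to each $f-f^\alpha$, and sum. Note that $f-f^\alpha$ is an innovation array once the copy is counted as part of sample $\alpha$.

Put $\rho=\sigma\sqrt{1+\mu\kappa}$. Since $\kappa\le\tau^2$,

$$(\mu\tau+\rho)\rho\le2\sigma\epsilon,\qquad\mu\tau+\rho\le2\epsilon. \tag{13}$$

*Lemma 3 (Fourth-order moments):* It holds that $[x]_4\le C\rho$.

*Proof:* Let $a_i=\|z_i\|_4$ and $\delta_i=\max_k\|d_{k,i}\|_4$. By Assumption 2 and Lemma 2, the map

$$z\mapsto z+\mu\sum_l\pi_l\big(s_l(\phi^\star_l-z)-s_l(\phi_l^\star)\big)$$

is $(1-c\mu)$-Lipschitz and fixes zero. Inequalities (9) and (10), followed by convexity, give

$$\begin{aligned}a_i^2&\le\big((1-c\mu)a_{i-1}+\mu\lambda_U\delta_{i-1}\big)^2+C\mu\sigma^2(1+a_{i-1}+\delta_{i-1})^2\\&\le(1-c\mu)a_{i-1}^2+C\mu\delta_{i-1}^2+C\mu\sigma^2(1+a_{i-1}+\delta_{i-1})^2 .\end{aligned}$$

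Combining this with (8), (11), and (12), the upper limits $a$ and $\delta$ satisfy

$$a\le C\delta+C\sigma(1+a+\delta),\qquad\delta\le C\sigma\sqrt{\mu\kappa}+C\mu\tau(a+\delta).$$

The maxima over $i\le n$ satisfy the same inequalities with an added initial-condition term independent of $n$. For small $c_0$, this shows first that $a$ and $\delta$ are finite, and then that $a+\delta\le C\rho$. ∎

Define the linear terms $z^{(0)}=\mathcal Cy$, $d^{(0)}=\mathcal Dy$, and $x_i^{(0)}=\mathbb 1\otimes z^{(0)}_{i-1}+P_1d^{(0)}_{i-1}$. Define the corrections

$$d^{(1)}=\mathcal Dh(x^{(0)}),\qquad z^{(1)}=\mathcal C\big(-\mathcal Jd^{(0)}-\mathcal Jd^{(1)}+q(x^{(0)})+r(x^{(0)})\big).$$

The remainders are $z^{(2)}=z-z^{(0)}-z^{(1)}$ and $d^{(2)}=d-d^{(0)}-d^{(1)}$.

*Lemma 4 (Second-order expansion):* It holds that

$$\langle z^{(1)}\rangle_*+\langle d^{(1)}\rangle_*\le C\sigma\epsilon,\qquad\langle z^{(2)}\rangle_1+\langle d^{(2)}\rangle_1\le C\sigma\epsilon^2 .$$

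*Proof:* Each $X=x^{(0)}_{l,i}$ is linear in $y$, and its squared coefficients sum to at most $C\rho^2$. Hence

$$\|X\|_4^2+\sum_\alpha\|X-X^\alpha\|_4^2\le C\rho^2.$$

By (7) and Hölder's inequality, $[q(x^{(0)})]_*\le C\rho^2$.

Resampling a past sample changes $h_{l,i}(X)$ by at most $C\|X-X^\alpha\|_2$ in $L^2$. Only one time-$i$ sample affects it, and resampling that one changes it by at most $C\|X\|_2$. The same is true of $r_{l,i}(X)$. Thus $[h(x^{(0)})]_*+[r(x^{(0)})]_*\le C\rho$.

Now consider the linear term $\mathcal C\mathcal Jd^{(0)}$. With $y_j=0$ for $j\le0$, its part involving $Z_n$ is

$$\mu^2\sum_{j\ge0}B^j\sum_l\pi_lH_l\,(P_1Z_ny_{i-j-1-n})_l .$$

The inner sums are centered, are independent over $j$, and have $L^2$ norm at most $C\gamma_n/\sqrt N$. This part therefore has norm at most $C\mu\gamma_n\sigma$. Summing over $n$ gives $\langle\mathcal C\mathcal Jd^{(0)}\rangle_*\le C\mu\tau\sigma$. By (11) and (12),

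$$\langle d^{(1)}\rangle_*\le C\mu\tau\rho,\qquad\langle z^{(1)}\rangle_*\le C(\mu\tau\sigma+\mu\tau\rho+\rho^2+\sigma\rho).$$

The first claim follows from (13).

The same estimates apply to (8) in $L^2$, with Lemma 3 controlling $x$. They give $[x-x^{(0)}]_2\le C\sigma\epsilon$. Up to vanishing terms,

$$d^{(2)}=\mathcal D\big(h(x)-h(x^{(0)})\big),\qquad z^{(2)}=\mathcal C\big(-\mathcal Jd^{(2)}+q(x)-q(x^{(0)})+r(x)-r(x^{(0)})\big).$$

Thus $\langle d^{(2)}\rangle_2\le C\mu\tau\sigma\epsilon$. Using (7) and (11) for $q$, and (12) for $r$, we get $\langle z^{(2)}\rangle_1\le C(\mu\tau+\rho+\sigma)\sigma\epsilon$. Apply (13) again. ∎

The next lemma is a version of the inequality of Chen and Shao [14]. We include the proof, which follows their method.

*Lemma 5 (Randomized concentration):* Let $S=\sum_{\alpha\in I}\xi_\alpha$, where $\xi_\alpha$ is a centered real function of sample $\alpha$. Suppose $\mathbb ES^2=1$, and put $\beta=\sum_\alpha\mathbb E|\xi_\alpha|^3$. Let $t$ depend only on samples outside $I$, and let $\Delta\ge0$ be any function of the samples. Then

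$$\Pr\{|S-t|\le\Delta\}\le3(\beta+\|\Delta\|_*).$$

*Proof:* Let $f_a(s)$ be the projection of $s-t$ onto $[-a-\beta,a+\beta]$. We have $\mathbb E\,\xi_\alpha f_{\Delta^\alpha}(S-\xi_\alpha)=0$ and $|f_a-f_{a'}|\le|a-a'|$. Therefore,

$$\sum_\alpha\mathbb E\,\xi_\alpha\big(f_\Delta(S)-f_\Delta(S-\xi_\alpha)\big)\le\mathbb E|S|(\Delta+\beta)+\sum_\alpha\mathbb E|\xi_\alpha||\Delta-\Delta^\alpha|\le\beta+2\|\Delta\|_* .$$

The integrands on the left are nonnegative. On the event $|S-t|\le\Delta$, their sum is at least $\Theta=\sum_\alpha|\xi_\alpha|\min\{|\xi_\alpha|,\beta\}$. Since $\min\{u,\beta\}\ge u-u^2/(4\beta)$, we have $\mathbb E\Theta\ge3/4$. Also $\mathrm{Var}\,\Theta\le\beta^2$. The left side is thus at least $\frac34\Pr\{|S-t|\le\Delta\}-\beta$. ∎

We need two more facts. The first is the theorem of Bentkus [18]. If independent centered vectors $\xi_\alpha\in\mathbb R^M$ have a sum with invertible covariance $\Sigma$, then the law of the sum differs from $\mathcal N(0,\Sigma)$ on every convex set by at most $C\sum_\alpha\mathbb E|\Sigma^{-1/2}\xi_\alpha|^3$.

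The second fact reduces the dimension from $NM$ to $M$. Every rectangle is an increasing union of compact ones, so consider $\mathcal R=\prod_{k,m}[\ell_{km},u_{km}]$. For $t\in\mathbb R^M$, we have $\mathbb 1\otimes t+Y\in\mathcal R$ exactly when $t$ lies in the possibly empty rectangle

$$\mathcal R(Y)=\prod_{m=1}^M[\ell_m(Y),u_m(Y)],\qquad\ell_m(Y)=\max_k(\ell_{km}-Y_{km}),\quad u_m(Y)=\min_k(u_{km}-Y_{km}).$$

The $2M$ endpoint functions are $1$-Lipschitz for $|\cdot|_\infty$. The symmetric difference of $\mathcal R(Y)$ and $\mathcal R(\tilde Y)$ lies in the $2M$ slabs between corresponding endpoints.

Put $G=\sqrt N g$. The formula $\Pi_0=\int_0^\infty e^{-tH_c}R_ce^{-tH_c^T}dt$ gives $cI\preceq\mathrm{Cov}(G)\preceq CI$. Hence, for $(Y,\tilde Y)$ independent of $G$,

$$\mathrm{dist}(\mathbb 1\otimes G+Y,\ \mathbb 1\otimes G+\tilde Y)\le C\,\mathbb E\min\{1,|Y-\tilde Y|_\infty\}. \tag{14}$$

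*Theorem 1 (Joint steady-state distribution):* Suppose Assumptions 1–4 hold and $\mu\tau\le c_0$. With $g$ independent of $\eta^\star$,

$$\limsup_{i\to\infty}\ \mathrm{dist}\big(w^\star-w_i,\ \sqrt\mu\,\mathbb 1\otimes g+\mu\eta^\star\big)\le C\Big(\sqrt{\mu/N}+\mu\tau\sqrt{1+\mu\kappa}\Big).$$

*Proof:* Fix a large $i$ and a compact rectangle $\mathcal R$. All estimates will be uniform in $\mathcal R$. Let $n_0=\lceil1/\mu\rceil$. Call a sample from time $i-n$ *recent* if $n<n_0$, and *old* otherwise. Split

$$z^{(0)}_i/\sigma=\sum_\alpha\xi_\alpha=U+V,\qquad d^{(0)}_i/\sigma=Y^{\rm old}+Y,$$

where $U,Y^{\rm old}$ contain the old samples and $V,Y$ contain the recent ones.

*Step 1: The linear terms.* A sample of lag $n$ has $\|\xi_\alpha\|_4\le C\sigma(1-c\mu)^n$. Therefore $\sum_\alpha\mathbb E|\xi_\alpha|^3\le C\sigma^3N/\mu=C\sigma$.

Let $R=\mathrm{Cov}(\pi^Ty_i)$. Lemma 2 and (10) give $N|R-R_c|\le C\mu\tau$. The singular values of $B$ lie in $[1-\mu\lambda_U,1-c\mu]$. Thus, for $i\ge2n_0$,

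$$cI\preceq\mathrm{Cov}(U)=\mu N\sum_{n_0\le n<i}B^nR(B^n)^T\preceq CI.$$

The limit $\Sigma$ of $\mathrm{Cov}(U+V)$ satisfies $|\Sigma|\le C$ and $H\Sigma+\Sigma H^T=NR+\mu H\Sigma H^T$. Subtracting the equation for $N\Pi_0$ gives $|\Sigma-N\Pi_0|\le C\mu\tau$.

By Lemma 1, $Y^{\rm old}=Z_{n_0-1}P_0P_1d^{(0)}_{i-n_0}/\sigma$ and $\gamma_{n_0-1}\le\tau/n_0\le\mu\tau$. Then (5) and (10) give

$$\|Y^{\rm old}\|_*\le C\mu\tau\sqrt{\mu\kappa}\le C\epsilon. \tag{15}$$

*Step 2: Removing the corrections.* Put

$$\Delta=\epsilon+|Y^{\rm old}|_\infty+\big(|z_i^{(1)}|+|d_i^{(1)}|_\infty\big)/\sigma.$$

Lemma 4 and (15) give $\|\Delta\|_*\le C\epsilon$. Apply Markov's inequality to the remainders in Lemma 4. Outside an event of probability $C\epsilon$,

$$|e_i/\sigma-\mathbb 1\otimes(U+V)-Y|_\infty\le\Delta .$$

Suppose this holds and exactly one of the events $\{e_i/\sigma\in\mathcal R\}$ and $\{U+V\in\mathcal R(Y)\}$ occurs. Then some $U_m$ is within $\Delta$ of $\ell_m(Y)-V_m$ or $u_m(Y)-V_m$. These thresholds depend only on recent samples. After normalizing $U_m$, Lemma 5 bounds the probability of each of the $2M$ possibilities by $C\epsilon$.

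Let $\varphi$ be the density of $\mathcal N(0,\mathrm{Cov}(U))$, and set $F(t,Y)=\int_{\mathcal R(Y)}\varphi(u-t)\,du$. Bentkus's theorem, applied conditionally on the recent samples, now gives

$$\big|\Pr\{e_i/\sigma\in\mathcal R\}-\mathbb EF(V,Y)\big|\le C\epsilon .$$

*Step 3: Decoupling.* We have $|\nabla\varphi(u)|\le Ce^{-c|u|^2}$. Integrating over slabs gives

$$|\nabla_tF(t,Y)-\nabla_tF(t,\tilde Y)|\le C\sum_f|f(Y)-f(\tilde Y)|, \tag{16}$$

where $f$ ranges over the $2M$ functions $\ell_m$ and $-u_m$.

Let primes denote quantities computed from the independent copies, so that $V'$ is independent of $(U,Y)$. In the first argument of $F(V,Y)$, replace $\xi_\alpha$ by $\xi'_\alpha$, one recent sample at a time. One replacement changes the expectation by

$$\mathbb E\big[F(t_\alpha+\xi'_\alpha,Y)-F(t_\alpha+\xi_\alpha,Y)\big],$$

where $t_\alpha$ involves neither sample $\alpha$ nor its copy. Exchanging this sample with its copy shows that the change also equals

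$$\mathbb E\big[F(t_\alpha+\xi_\alpha,Y^\alpha)-F(t_\alpha+\xi'_\alpha,Y^\alpha)\big].$$

Average the two expressions and apply (16). Using the exchange symmetry once more to pass to positive parts, we obtain

$$|\mathbb EF(V,Y)-\mathbb EF(V',Y)|\le C\sum_f\sum_\alpha\mathbb E\,|\xi_\alpha-\xi'_\alpha|\,\big(f(Y)-f(Y^\alpha)\big)_+ .$$

Each $f(Y)$ is a maximum over agents. If $k^*$ attains it, then $(f(Y)-f(Y^\alpha))_+\le|Y_{k^*}-Y^\alpha_{k^*}|$, with the same $k^*$ for all $\alpha$.

Let $\zeta_{l,n}$ be the sum of $|y_{j,i-n}-y'_{j,i-n}|$ over the agents $j$ in the cluster of $l$. For a sample $\alpha$ of lag $n$,

$$|\xi_\alpha-\xi'_\alpha|\,|Y_k-Y^\alpha_k|\le C\mu\sum_{l\text{ in the cluster of }\alpha}|Z_n(k,l)|\,\zeta_{l,n}^2.$$

By (5), the total change is at most

$$C\mu\sum_{n<n_0}\mathbb E\max_k\sum_l|Z_n(k,l)|\,\zeta_{l,n}^2\le C\mu\sum_{n<n_0}\gamma_n\Big(\sum_l\pi_l\,\mathbb E\zeta_{l,n}^4\Big)^{1/2}\le C\mu\tau .$$

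*Step 4: Identifying the law.* By Bentkus's theorem, $\mathbb EF(V',Y)$ is within $C\sigma$ of $\Pr\{U+V'\in\mathcal R(Y)\}$. The vector $U+V'$ is independent of $Y$ and has the law of $U+V$. The same theorem replaces it by a Gaussian vector at cost $C\sigma$. By Step 1, this Gaussian vector is within $C\mu\tau$ of $G$ in total variation.

Finally, $Y$ has the law of the first $n_0$ terms of $\mu\eta^\star/\sigma$. The remaining terms have expected $|\cdot|_\infty$-norm at most $C\epsilon$, by the argument for (15). Inequality (14) restores them at cost $C\epsilon$. Multiplying by $\sigma$ completes the proof. ∎

We now drop the condition $\mu\tau\le c_0$. Put $\omega=\min\{1,\sqrt{\mu\kappa}\}$.

*Lemma 6 (Persistent disagreement):* If $\mu\le\mu_0$, then $\Lambda\ge c\omega$ and $\mathcal E\ge c\omega$.

*Proof:* Assume $\kappa>0$. For the agent attaining $\kappa$, Assumption 4 and (10) give $\|\eta_k\|_2\asymp\|\eta_k\|_4\asymp\sqrt{\kappa/N}$. The Paley–Zygmund inequality proves the first claim.

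For the second claim, let $t_0\le1$ be a small constant and $J=\lfloor t_0/\mu\rfloor$, with $\mu_0\le t_0$. Until $t_0$ is chosen, the constants below do not depend on it. Let $k$ attain $\kappa_J$. Since $\theta^TZ_n=0$, convexity provides an agent $j$ for which $a_{n,l}=Q_n(k,l)-Q_n(j,l)$ satisfies

$$\kappa_J\le\sum_{n<J}\sum_l\frac{a_{n,l}^2}{\pi_l}\le4\kappa_J,\qquad\sum_{n<J}\sum_l|a_{n,l}|\le2\min\{J,\sqrt{J\kappa_J}\}. \tag{17}$$

The last bound uses (5) and the fact that $Q_n$ is stochastic. Put $\varsigma=\mu\sqrt{\kappa_J/N}$.

We may assume $\mathcal E<1/4$. If $\mu_0$ is small relative to $t_0$, then $|\tilde w_{i-J}|_\infty\le t_0$ with probability at least $1/2$ for all large $i$. Condition on a history up to time $i-J$ in this event. Let $\bar w$ be the noiseless trajectory started from $w_{i-J}$, and put $\bar\phi=P_1\bar w$.

One step increases $\max_l\|w_l-w^o\|_2$ by at most $C\mu(1+\max_l\|w_l-w^o\|_2)$, and likewise for $\bar w$. Both trajectories therefore stay within $Ct_0$ of $w^o$ in this norm for $J$ steps. For $i-J<t\le i$,

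$$\bar w_t-w_t=\mu\sum_{n<t-i+J}Q_n\big[v_{t-n}(\phi_{t-n-1})+s(\phi_{t-n-1})-s(\bar\phi_{t-n-1})\big]. \tag{18}$$

Let $\delta=\max_{l,t}\|\bar w_{l,t}-w_{l,t}\|_2$. Inequality (10) gives $\delta\le C\mu\sqrt{(J+\kappa_J)/N}+\lambda_Ut_0\delta$. For small $t_0$, the last term can be absorbed.

Subtract row $j$ from row $k$ in (18) at $t=i$. By (17), the terms involving $s$ have $L^2$ norm at most

$$C\mu\min\{J,\sqrt{J\kappa_J}\}\,\delta\le C\mu J\varsigma\le Ct_0\varsigma.$$

Evaluating the noise at $w^o$ changes the result by at most $Ct_0\varsigma$ in $L^2$, by (10). Hence

$$w_{j,i}-w_{k,i}=u+L+L',\qquad L=\mu\sum_{n<J}\sum_la_{n,l}\,v_{l,i-n}(w^o),\qquad\|L'\|_2\le Ct_0\varsigma,$$

where $u$ is constant under the conditioning. The vector $L$ is centered, with $\|L\|_2\asymp\|L\|_4\asymp\varsigma$. Thus $\|u+L\|_4\le C\|u+L\|_2$ and $\|u+L\|_2\ge c\varsigma$, whatever $u$ is.

Apply Paley–Zygmund to $|u+L|^2$ and Chebyshev to $L'$, and fix $t_0$ small enough. Lemma 1 then gives $\varsigma\ge c\sigma\omega$. Removing the conditioning and writing $X=\tilde w_i/\sigma$, we find a constant $c_1>0$ such that, for all large $i$,

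$$\Pr\{|X_k-X_j|\ge c\omega\}\ge c_1 .$$

We may assume $\mathcal E<c_1/4$. For a suitable constant $C_1$, all coordinates of $X$ then lie in $[-C_1,C_1]$ with probability at least $1-c_1/2$. The rectangles $\{X_{km}\le t<X_{jm}\}$ and $\{X_{jm}\le t<X_{km}\}$ have probability zero under the law of $\mathbb 1\otimes G$. Their actual probabilities are therefore at most $\mathcal E+o(1)$, uniformly in $t$. Integrating over $|t|\le C_1$ and summing over $m$ gives $4MC_1\mathcal E\ge c\omega c_1/2$. ∎

*Theorem 2 (Exact order of the Gaussian approximation error):* Suppose Assumptions 1–4 hold and $\mu\le\mu_0$. Then

$$\mathcal E+\mu+\sigma\ \asymp\ \Lambda+\mu+\sigma,\qquad\min\{\mathcal E,\Lambda\}\ge c\min\{1,\sqrt{\mu\kappa}\}.$$

In particular, $\mathcal E\asymp\Lambda$ whenever $\kappa$ is bounded below by a fixed positive constant.

*Proof:* The second inequality is Lemma 6. The final assertion follows from the two displayed ones, because $\mu+\sigma\le2\sqrt\mu$.

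If $\mu\kappa\ge c_0/16$, Lemma 6 gives $\mathcal E\asymp\Lambda\asymp1$. Otherwise, for small $\mu_0$, Lemma 1 gives $\mu\tau\le c_0$ and $\epsilon\le C(\omega+\mu+\sigma)$. Put

$$b^\star=(\mathbb 1\otimes w^o-w^\star)/\sigma,\qquad Y=\sqrt{\mu N}\,\eta,\qquad Y^\star=\sqrt{\mu N}\,\eta^\star,$$

and let $\Lambda_0=\mathbb E\min\{1,|Y|_\infty\}$ and $\Lambda_1=\min\{1,|b^\star|_\infty\}$. By Lemma 2, $\Lambda\asymp\Lambda_0+\Lambda_1$.

By Theorem 1, $\tilde w_i/\sigma$ is eventually within distance $C\epsilon$ of $\mathbb 1\otimes G+b^\star+Y^\star$. Test this with a half-line in the coordinate where $b^\star$ is largest in absolute value. Since $\mathbb E|Y_k^\star|\le C\omega$ for every $k$,

$$\Lambda_1\le C(\mathcal E+\omega+\epsilon). \tag{19}$$

Next, (5) and Assumption 3 give $\mathbb E|Y^\star-Y|_\infty\le C\mu\tau|b^\star|_\infty$. Let $\mathcal E'=\mathrm{dist}(\mathbb 1\otimes G+Y,\mathbb 1\otimes G)$. By (14),

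$$|\mathcal E-\mathcal E'|\le C(\epsilon+\Lambda_1),\qquad\mathcal E'\le C\Lambda_0. \tag{20}$$

Since $\theta^TY=0$, each of the $2M$ variables $T=\max_k(\pm Y_{km})$ is nonnegative. The rectangle $\{X:\max_k(\pm X_{km})\le0\}$ shows that

$$\mathcal E'\ge\Pr\{-T<G_m\le0\}\ge c\,\mathbb E\min\{1,T\}.$$

Summing over the $2M$ choices gives $\mathcal E'\ge c\Lambda_0$. With (19) and (20), we obtain $\mathcal E\le C(\Lambda+\epsilon)$ and $\Lambda\le C(\mathcal E+\omega+\epsilon)$. Lemma 6 absorbs the terms in $\omega$. ∎

The approximation at one agent can be much more accurate than the joint one. Let $\mathcal E_k=\limsup_i\mathrm{dist}(\tilde w_{k,i}/\sqrt\mu,g)$.

*Corollary 1 (Individual agents):* For $\mu\le\mu_0$,

$$\max_k\mathcal E_k\le C\Big(\sqrt{\mu/N}+\mu(1+\kappa)+\sqrt{\mu N}\,|b|_\infty\Big).$$

Conversely, take any such $\mu$ and any network with $A_0=I$ and uniform $\pi$. There is a scalar problem with $b=0$, satisfying the assumptions with absolute constants, for which $\max_k\mathcal E_k\ge c\min\{1,\sqrt{\mu/N}+\mu(1+\kappa)\}$.

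*Proof:* For the upper bound we may assume that $\mu(1+\kappa)$ is small. Theorem 1 then applies, with $\epsilon\le\sigma+C\mu(1+\kappa)$. The function $t\mapsto\Pr\{G+t\in\mathcal R\}$ has first and second derivatives bounded by $C$. The vector $Y_k^\star$ is centered, with $\mathbb E|Y_k^\star|^2\le C\mu\kappa$. Taylor's formula and Lemma 2 give the bound.

For the converse, take $s_k(w)=w-w^o$ and additive i.i.d. noise of unit variance, so that $\mathrm{Var}\,G=1/2$. Then $\tilde w_{k,i}/\sigma$ converges in law to

$$X=\sum_{n,l}a_{n,l}v_{l,n+1},\qquad a_{n,l}=\sqrt{\mu N}(1-\mu)^nQ_n(k,l).$$

By Lemma 1, some agent $k$ satisfies

$$\sum a_{n,l}^2=\mu\sum_n(1-\mu)^{2n}(1+\gamma_{k,n}^2)\ge\tfrac12+\tfrac\mu4+c\min\{1,\mu\kappa\}.$$

Gaussian noise therefore gives $\mathcal E_k\ge c\min\{1,\mu(1+\kappa)\}$.

It remains to obtain the lower bound $c\sigma$ when $\mu(1+\kappa)$ is small. Take centered Poisson noise and put $\beta=\sum a_{n,l}^3$. This number is small, because $\max a_{n,l}\le\sigma+\sqrt{\mu\kappa}$. Since $\sum a_{n,l}=1/\sigma$, Cauchy–Schwarz gives $\beta\ge\sigma/4$. The Poisson characteristic function gives

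$$-t\,\mathbb E\sin(tX)=t\,e^{-\sum(1-\cos ta_{n,l})}\sin\Big(\sum(ta_{n,l}-\sin ta_{n,l})\Big).$$

This is nonnegative for $|t|\le\beta^{-1/3}$ and at least $c\beta$ for $1/2\le|t|\le1$. Integrating against the standard normal density yields

$$-\mathbb E\,Xe^{-X^2/2}\ge c\beta-Ce^{-\beta^{-2/3}/2}\ge c\sigma.$$

The function $xe^{-x^2/2}$ is odd and has finite total variation, so $\mathcal E_k\ge c\sigma$. ∎

Let $t_{\rm hit}$ and $t_{\rm cov}$ be the worst-case expected times for the walk $P$ to reach a given agent and to visit all agents.

*Corollary 2 (Reversible networks):* Let $N\ge2$. Suppose $P$ is reversible with all eigenvalues at least $1/4$, and $P_2\in\{I,P\}$. Then $\kappa\asymp t_{\rm hit}$. If, in addition, $v_i(\mathbb 1\otimes w^o)$ is Gaussian and $\mu\le\mu_0$, then

$$\mathcal E\asymp\min\big\{1,\ \sqrt{\mu t_{\rm cov}}+\sqrt{\mu N}\,|b|_\infty\big\}.$$

*Proof:* Here $\pi=\theta$. Summing over the nontrivial eigenpairs $(\lambda,f)$ of $P$, orthonormal in $L^2(\pi)$, we obtain

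$$\sum_n\gamma_{k,n}^2\asymp\sum_{(\lambda,f)}\frac{f(k)^2}{1-\lambda},\qquad N\,\mathbb E|\eta_k-\eta_j|^2\asymp\sum_{(\lambda,f)}\frac{(f(k)-f(j))^2}{1-\lambda}.$$

The first spectral sum is the mean time to hit $k$ from stationarity, and its maximum over $k$ lies in $[t_{\rm hit}/2,t_{\rm hit}]$. The second is the commute time between $k$ and $j$ [19].

We use the theorem of Ding, Lee, and Peres [17, Theorem 1.9 and Theorem (MM)]. If a centered Gaussian process has increment variances equal to the commute times of a finite reversible chain, then its expected maximum is of order $\sqrt{t_{\rm cov}}$, with universal constants.

Apply the Sudakov–Fernique comparison to each of the $M$ coordinate processes of $\eta$ for an upper bound. Apply it to the sum of independent copies of these $M$ processes for a lower bound. Since $\theta^T\eta=0$, this gives $\sqrt N\,\mathbb E|\eta|_\infty\asymp\sqrt{t_{\rm cov}}$.

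The $L^1$ and $L^2$ norms of $|\eta|_\infty$ are comparable because $\eta$ is Gaussian. Jensen's and Paley–Zygmund's inequalities therefore allow the expectation in (4) to be moved inside the minimum, up to constants. Theorem 2 completes the proof. ∎

Theorem 2 settles the order of the error in the Gaussian approximation under Assumptions 1–4. For the corrected law, we do not claim that the network term $\mu\tau\sqrt{1+\mu\kappa}$ in Theorem 1 is optimal. The last column of the table gives sufficient conditions only.
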